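# Permutation Symmetry and Linear Connectivity in Variational Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational posteriors of a Bayesian neural network have been conjectured to be linearly connected once their neurons are suitably permuted. We decide this conjecture for the optimizers of the mean-field objective, and find that the answer changes when the width is of the order of the squared sample size. Above this width, the optimizer is unique and attracts the gradient flow, at every depth. Below it, there is a fixed regression task on which optimizers fit the data but are separated by a large barrier under every permutation.

## I. Introduction

Two networks trained on the same data from different initializations usually perform equally well, while the network halfway between them performs poorly [1]. Entezari et al. [2] conjectured that this barrier disappears when the neurons of one network are suitably relabeled. Their conjecture underlies methods for merging models [3].

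The theoretical support for it comes from large width. Ferbach et al. [4] prove it for wide two-layer networks in the mean-field training regime. There, the neurons of both networks sample a common distribution, so that each neuron finds a close partner.

For Bayesian networks trained by variational inference, the objects to be connected are distributions. Rossi, Singh and Hannagan [5] defined a barrier for this setting, found it to be nearly zero after alignment, and conjectured that variational solutions are linearly connected up to permutation. Ryum and Kang [6] recently reported that width can connect posterior means without connecting the predictions. To our knowledge, the conjecture has been neither proved nor refuted for the optimizers of the variational objective.

Only partial descriptions of these optimizers are available. Coker et al. [7] show that their predictions tend to those of the prior as the width grows, provided that the activation is odd. Trippe and Turner [8] observed that most neurons are switched off, and Zhang and Randrianarisoa [9] prove this for linear networks with one hidden layer.

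Here we determine the width $K$ at which the conjecture becomes true, in terms of the sample size $N$.

- For $K\ge CN^2$, the optimizer is unique and gradient flow converges to it. This holds at every depth and for every Lipschitz activation, including ReLU (Theorem 1).
- For each $\eta>0$, there is a fixed task on which the conjecture fails at all widths $N^\eta\le K\le cN^2$, for exact and approximate optimizers alike (Theorem 2).
- With a robust likelihood and a suitable input dimension, barriers are typical among solutions that merely fit the data and score no worse than the prior (Theorem 3).

A related line of work builds the permutation symmetry into the variational family [10]. We keep the ordinary factorized Gaussian family, for which the conjecture was tested.

## II. Background

### A. Networks and variational training

We use the model of [7], with inputs $x_1,\dots,x_N$ normalized to unit norm. A network with $L$ hidden layers of width $K$ is given by
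$$z_1=W_1x+b_1,\qquad h_l=\phi(z_l),\qquad z_{l+1}=K^{-1/2}W_{l+1}h_l+b_{l+1},$$
$$f(x)=K^{-1/2}a^\top h_L+a_0 .$$
The vector $\theta$ of all weights and biases has a standard Gaussian prior. Observation $i$ has negative log-likelihood $\ell_i(f(x_i))\ge0$, up to an additive constant.

A variational posterior is a pair $\vartheta=(\mu,s)$ with $s>0$. It stands for the law of $\theta=\mu+s\odot\zeta$, where $\zeta$ is standard Gaussian. Training minimizes the negative evidence lower bound $F=\Lambda+D$, where
$$\Lambda(\vartheta)=\sum_{i=1}^N\mathbb E\,\ell_i(f(x_i)),\qquad D(\vartheta)=\sum_k\Big(\frac{\mu_k^2}{2}+\kappa(s_k)\Big),\qquad \kappa(s)=\frac{s^2-1}{2}-\log s .$$
The Kullback–Leibler term $D$ is $1$-strongly convex, has compact sublevel sets, and vanishes at the prior $\vartheta^0=(0,\mathbf 1)$. All our integrands grow polynomially, so $F$ is smooth and attains its minimum. The flow $\dot\vartheta=-\nabla F(\vartheta)$ stays in a compact set, and its limit points are stationary.

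### B. The conjecture

Let $\pi$ range over the permutations of the neurons within each hidden layer. These leave $F$ unchanged.

**Definition 1** (after [5]). The *predictive loss* of $\vartheta$ is
$$\mathcal P(\vartheta)=-\frac1N\sum_{i=1}^N\log\mathbb E\,e^{-\ell_i(f(x_i))}.$$
The *barrier* between $\vartheta$ and $\vartheta'$ is
$$\mathrm{Bar}(\vartheta,\vartheta')=\min_\pi\max_{0\le t\le1}\Big[\mathcal P\big((1-t)\vartheta+t\pi\vartheta'\big)-(1-t)\mathcal P(\vartheta)-t\mathcal P(\vartheta')\Big].$$

The segment in $(\mu,s)$ is the Wasserstein geodesic between the two posteriors. The conjecture asserts that the barrier between solutions of variational inference is essentially zero.

### C. Two standard facts

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\psi_1}$ for the subexponential norm. The following can be found in [11], [12], [13].

**Fact A.** The $L^p$ norm of any seminorm of a Gaussian vector is at most $C_p$ times its $L^2$ norm. A standard Gaussian $K\times K$ matrix satisfies $\mathbb E\|W\|_{\rm op}^2\le5K$. For locally Lipschitz $g$, the Poincaré inequality $\operatorname{Var}g(\zeta)\le\mathbb E\|\nabla g(\zeta)\|^2$ holds.

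**Fact B.** The $\psi_1$ norm of a product is at most the product of the subgaussian norms of its two factors. Independent centered variables with $\|Z_j\|_{\psi_1}\le\nu_j$ satisfy Bernstein's inequality
$$\Pr\Big(\Big|\sum_jZ_j\Big|\ge t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_j\nu_j^2},\frac{t}{\max_j\nu_j}\Big\}\Big).$$

## III. On the Uniqueness of Wide Solutions

In this section, we assume the following for some $B\ge1$.

(i) The activation $\phi$ is $1$-Lipschitz, and $|\phi(0)|\le1$.

(ii) Each $\ell_i$ is $C^2$, with $0\le\ell_i''\le B$ and $\ell_i(0)\le B$.

(iii) $N^{-1}\sum_i\ell_i(t)\ge|t|/B-B$ for all $t$.

This covers Gaussian regression with bounded labels, and logistic classification when each class has a fixed share of the data.

Split $\vartheta=(\vartheta_h,\vartheta_o)$ into the parameters of the hidden layers and those of $(a,a_0)$. We measure their sizes by
$$[\vartheta_h]^2=\frac1K\max\Big\{\max_i\mathbb E\|W_1x_i\|^2,\ \max_{l\ge2}\mathbb E\|W_l\|_{\rm op}^2,\ \max_l\mathbb E\|b_l\|^2\Big\},\qquad \lambda=1+\|\mu_o\|+\max s_o .$$
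Since $\theta$ is linear in $\vartheta$, the map $[\cdot]$ is a seminorm. It satisfies $[v]\le\|v\|/\sqrt K$, and Fact A gives $[\vartheta_h^0]\le3$. Both sizes are bounded with high probability if the hidden means are standard Gaussian, the output means are zero, and $s\le1$.

After an a priori bound, we will let a convex penalty dominate the negative curvature of an invariant loss. Nordenfors and Flinth [14] use this technique to make a symmetric subspace attracting. Their penalty can be made as strong as needed. Ours is fixed, so the curvature has to be shown to be small.

**Theorem 1** (Wide networks have one attracting solution). *Assume (i)–(iii), and let $M\ge1$. There is a constant $C_0=C_0(L,B,M)$ such that the following holds whenever $K\ge C_0N^2$.*

1. *$F$ has a unique minimizer $\vartheta^*$, which is fixed by all permutations. No other stationary point has $[\vartheta_h]\le M$.*
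2. *The gradient flow from any point with $[\vartheta_h]\le M$ and $\lambda\le M$ satisfies $\|\vartheta(t)-\vartheta^*\|=O(e^{-t/2})$.*

*In particular, the barrier between any two such runs tends to zero.*

*Proof.* Put $\varepsilon=N/\sqrt K$, which we may take to be small. We work in the convex set $\mathcal R=\{[\vartheta_h]\le M+4\}$. Constants $C$ depend only on $L$, $B$ and $M$. We abbreviate $\ell_i'(f(x_i))$ to $\ell_i'$, and likewise for $\ell_i''$.

*Step 1: Moment bounds.* By (i),
$$\|h_l\|\le\sqrt K+\|z_l\|,\qquad \|z_{l+1}\|\le K^{-1/2}\|W_{l+1}\|_{\rm op}\|h_l\|+\|b_{l+1}\|.$$
If the hidden weights move at unit speed, then $\|\dot z_1\|\le2$ and
$$\|\dot z_{l+1}\|\le K^{-1/2}\|W_{l+1}\|_{\rm op}\|\dot z_l\|+K^{-1/2}\|h_l\|+1 .$$
Let $J$ be the Jacobian of $h_L(x_i)$ in the hidden weights, which exists almost surely. By Fact A and Hölder's inequality, $K^{-1/2}\|h_L\|$ and $\|J\|_{\rm op}$ have $L^8$ norms at most $C$ on $\mathcal R$.

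A direction $v=(\dot\mu,\dot s)$ in $\vartheta_h$ moves the weights with velocity $V=\dot\mu+\dot s\odot\zeta$. We have $\|V\|_{L^8}\le C\|v\|$ and $\partial_vf=K^{-1/2}a^\top JV$. The vector $a$ is independent of the hidden weights, and $\|a^\top u\|_{L^4}\le C\lambda\|u\|$ for fixed $u$. Hence
$$\|f(x_i)\|_{L^4}\le C\lambda,\qquad\|\partial_vf(x_i)\|_{L^4}\le C\lambda K^{-1/2}\|v\|. \tag{1}$$
Nonnegativity of $\ell_i$ and (ii) imply
$$\ell_i'(t)^2\le2B\ell_i(t),\qquad\ell_i(t)\le2\ell_i(t')+B(t-t')^2. \tag{2}$$
It follows that $\|\ell_i'\|_{L^4}\le C\lambda$, and that
$$\Lambda\le CN\lambda^2,\qquad\sum_i\|\ell_i'\|_{L^2}\le\sqrt{2BN\Lambda},\qquad\|\nabla_h\Lambda\|\le C\lambda\sqrt{N\Lambda/K}. \tag{3}$$

*Step 2: Locating the stationary points.* Let $\vartheta\in\mathcal R$ be stationary, and put $r=\|\vartheta_h-\vartheta_h^0\|$. We claim that $\lambda\le C$ and $r\le C\varepsilon$.

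The output $f$ is linear in $\vartheta_o$, so $\Lambda$ is convex in $\vartheta_o$. Together with the strong convexity of $D$, this gives
$$0=\langle\nabla_oF,\vartheta_o-\vartheta_o^0\rangle\ge\|\vartheta_o-\vartheta_o^0\|^2+\Lambda(\vartheta)-\Lambda(\vartheta_h,\vartheta_o^0).$$
By (3), $\Lambda(\vartheta_h,\vartheta_o^0)\le CN$. Stationarity and strong convexity also give $r\le\|\nabla_hD\|=\|\nabla_h\Lambda\|$. Therefore
$$\Lambda\le CN,\qquad\lambda\le C\sqrt N,\qquad\sum_i\|\ell_i'\|_{L^2}\le CN,\qquad r\le C\varepsilon\lambda. \tag{4}$$
As a function of any one output standard deviation $s_k$, the loss $\Lambda$ is convex and even, and so nondecreasing for $s_k>0$. Stationarity then forces $\kappa'(s_k)\le0$, that is, $s_k\le1$. It remains to bound the means $\mu_a$ and $\mu_0$ of $a$ and $a_0$.

Under the prior, $z_1\sim\mathcal N(0,2I)$ for every unit input. The prior mean of $h_L(x_i)$ is thus $\psi\mathbf 1$, where $|\psi|\le C$ does not depend on $i$. Put $\rho_i=h_L(x_i)-\psi\mathbf 1$. Integrating $JV$ along the segment from $\vartheta_h^0$ to $\vartheta_h$ shows that $h_L(x_i)$ changes by at most $Cr$ in $L^2$. With the Poincaré inequality at the prior, we obtain
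$$\|\mathbb E\rho_i\|\le Cr,\qquad\|u^\top\rho_i\|_{L^2}\le C(1+r)\|u\|\quad\text{for fixed }u .$$
The stationarity equations are $\mu_0=-\sum_i\mathbb E\ell_i'$ and $\mu_a=-K^{-1/2}\sum_i\mathbb E[\ell_i'h_L(x_i)]$. By (4), they imply
$$\|\mu_a-K^{-1/2}\psi\mu_0\mathbf 1\|\le C\varepsilon(1+r). \tag{5}$$
Let $t_0=\mu_0+K^{-1/2}\psi\mathbf 1^\top\mu_a$. Again by (4),
$$|\mathbb Ef(x_i)-t_0|=K^{-1/2}|\mu_a^\top\mathbb E\rho_i|\le C\lambda rK^{-1/2}\le C\varepsilon^2. \tag{6}$$
Jensen's inequality and (2) give $\sum_i\ell_i(t_0)\le CN$, so $|t_0|\le C$ by (iii). On the other hand, (5) gives $|t_0-(1+\psi^2)\mu_0|\le C\varepsilon(1+r)$. This bounds $\mu_0$, and (5) then bounds $\mu_a$:
$$\lambda\le C+C\varepsilon(1+r)\le C+C\varepsilon^2\lambda .$$
The claim follows for small $\varepsilon$. All stationary points in $\mathcal R$ therefore lie in the open convex set
$$\mathcal B=\{\|\vartheta_h-\vartheta_h^0\|<1/2,\ \lambda<\lambda_0\}\subset\mathcal R,$$
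where $\lambda_0$ depends only on $L$, $B$ and $M$.

*Step 3: Curvature on $\mathcal B$.* The output block of $\nabla^2\Lambda$ is positive semidefinite. For the other blocks, we start from $\partial_v\Lambda=\sum_i\mathbb E[\ell_i'\,\partial_vf]$, where $v$ is a hidden direction.

Let $w$ be an output direction, with weight velocity $(V_a,V_0)$. Then
$$\partial_w\partial_v\Lambda=\sum_i\mathbb E\Big[\ell_i''\,(K^{-1/2}V_a^\top h_L+V_0)\,\partial_vf+\ell_i'\,K^{-1/2}V_a^\top JV\Big].$$
By Step 1, its absolute value is at most $C\varepsilon\|v\|\|w\|$.

For the hidden block, we put the second derivative on the Gaussian density, so that $\phi''$ is never needed. Write $\partial_v\Lambda$ as an integral over $\theta$, with $V=\dot\mu+\dot s\odot(\theta-\mu)/s$. At fixed $\theta$, the derivative of $V$ along $v$ is $-(\dot s/s)\odot V$. This is the velocity of a direction $v'$ with $\|v'\|\le2\|v\|^2$, since the hidden standard deviations exceed $1/2$ on $\mathcal B$. The derivative of the log-density is
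$$S=\sum_k\frac{\dot\mu_k\zeta_k+\dot s_k(\zeta_k^2-1)}{s_k},\qquad\mathbb ES^2\le8\|v\|^2 .$$
Hölder's inequality, (1) and (3) now give
$$|\partial_v^2\Lambda|=\Big|\sum_i\mathbb E[\ell_i'\,\partial_vf\,S]+\partial_{v'}\Lambda\Big|\le C\varepsilon\|v\|^2 .$$
Thus $\nabla^2F\succeq(1-C\varepsilon)I\succeq I/2$ on $\mathcal B$, and $\mathcal R$ contains at most one stationary point.

Every minimizer satisfies $\frac12\|\vartheta-\vartheta^0\|^2\le F(\vartheta^0)\le CN$, and so belongs to $\mathcal R$. The minimizer is therefore unique. Permutations map minimizers to minimizers, so they fix it. This proves part 1.

*Step 4: The flow stays in $\mathcal R$.* Let $\bar\vartheta(t)$ be the gradient flow of $D$ alone, started at the same point:
$$\bar\mu=e^{-t}\mu(0),\qquad\bar s^2=1+e^{-2t}(s(0)^2-1).$$
It describes the law of $e^{-t}\theta(0)+\sqrt{1-e^{-2t}}\,\zeta'$, with $\zeta'$ an independent standard Gaussian. Hence $[\bar\vartheta_h]\le M+3$ and $\lambda(\bar\vartheta_o)\le M+1$.

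As long as $\|\vartheta_h-\bar\vartheta_h\|\le\sqrt K$, the flow is in $\mathcal R$. Convexity in $\vartheta_o$ then gives
$$\frac12\frac{d}{dt}\|\vartheta_o-\bar\vartheta_o\|^2\le-\|\vartheta_o-\bar\vartheta_o\|^2+\Lambda(\vartheta_h,\bar\vartheta_o)\le-\|\vartheta_o-\bar\vartheta_o\|^2+CN .$$
Thus $\lambda\le C\sqrt N$, and (3) yields $\|\nabla_h\Lambda\|\le C\varepsilon^2\sqrt K$. Consequently,
$$\frac12\frac{d}{dt}\|\vartheta_h-\bar\vartheta_h\|^2\le-\|\vartheta_h-\bar\vartheta_h\|^2+C\varepsilon^2\sqrt K\,\|\vartheta_h-\bar\vartheta_h\| .$$
The distance stays below $C\varepsilon^2\sqrt K$, and never reaches $\sqrt K$. All limit points are therefore stationary points in $\mathcal R$, so $\vartheta(t)\to\vartheta^*$. The rate follows from $\nabla^2F\succeq I/2$ near $\vartheta^*$. ∎

*Remark 1.* If $|\ell_i'|\le B$, as in classification, the flow may start from $\lambda\le M\sqrt K$, which allows standard Gaussian output means. In that case $\|\nabla_o\Lambda\|\le CN$ on $\mathcal R$. This keeps $\lambda\le C\sqrt K$, so (1) gives $\|\nabla_h\Lambda\|\le C\varepsilon\sqrt K$, and Step 4 concludes as before.

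*Remark 2.* It is stated in [7] that permutations prevent the optimum from being unique. At these widths they do not, because all neurons of a layer have the same posterior. The connectivity is of a degenerate kind: by (6), the predictive mean is almost constant over the data.

## IV. Separating Solutions at Smaller Widths

We now take one hidden layer with ReLU activation. As in Bökman and Kahl [15], we compare solutions that differ by a symmetry of the data. Our task has exponentially many symmetries, and its solutions use too few neurons to be matched under most of them.

### A. A task made of XOR blocks

For $k=1,\dots,m$, let $x_k^\pm=(\mathbf e_{2k-1}\pm\mathbf e_{2k})/\sqrt2\in\mathbb R^{2m}$. Block $k$ consists of the two inputs $\pm x_k^+$, with sign $\chi=1$, and the two inputs $\pm x_k^-$, with sign $\chi=-1$. The labels are $y=Y\chi(x)$ for a fixed $Y\ge1$. Each input occurs $N/(4m)$ times, so that the training loss is also the loss under the uniform input distribution.

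A vector $\tau\in\{\pm1\}^m$ acts on $\vartheta$ by multiplying the means of all input weights of block $k$ by $\tau_k$. This amounts to permuting the data, so it preserves $F$.

Neuron $j$ has parameters $\vartheta_j$ and preactivation $z_j$. Its output weight, input weights and bias have means $\mu_{a,j}$, $\mu_{w,j}$ and $\mu_{b,j}$. Let $u_j=|\mu_{a,j}|/\sqrt m$, and let $r_{jk}$ be the norm of the two coordinates of $\mu_{w,j}$ in block $k$. The standard deviation $\sigma_{jk}$ of $z_j(x)$ is the same at all four inputs of block $k$. Define the *energy* and the *gain* of the neuron by
$$e_j=\frac{\mu_{a,j}^2+\|\mu_{w,j}\|^2}{2}=\sum_k\frac{u_j^2+r_{jk}^2}{2},\qquad g_j=\frac{\mu_{a,j}}{\sqrt m}\sum_x\chi(x)\,\mathbb E\phi(z_j(x)),$$
where $x$ runs over the $4m$ inputs. Put
$$\mathcal E=\sum_je_j,\qquad G=\sum_jg_j,\qquad R=4Y\sqrt{mK}.$$
Writing $\bar f=\mathbb Ef$, and $\operatorname{avg}$ for the average over inputs, we have
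$$\operatorname{err}(\vartheta):=\operatorname{avg}|y-\bar f|\ \ge\ \operatorname{avg}\chi\,(y-\bar f)=Y(1-G/R). \tag{7}$$
Fitting the data thus requires a gain close to $R$. The next lemma shows that gain must be paid for with energy.

**Lemma 1.** *For every neuron $j$ and block $k$,*
$$\Big|\sum_{x\in\text{block }k}\chi(x)\,\mathbb E\phi(z_j(x))\Big|\le r_{jk}-\tfrac14\min(r_{jk},\sigma_{jk}). \tag{8}$$
*Consequently,*
$$e_j-g_j\ge\sum_k\Big[\tfrac12(u_j-r_{jk})^2+\tfrac14u_j\min(r_{jk},\sigma_{jk})\Big]\ge0. \tag{9}$$

*Proof.* Let $\beta\sim\mathcal N(\mu_{b,j},\sigma_{jk}^2)$ and $p_\pm=\langle\mu_{w,j},x_k^\pm\rangle$. The ReLU satisfies
$$\phi(\beta+p)+\phi(\beta-p)=2\phi(\beta)+(|p|-|\beta|)_+ .$$
The sum in (8) therefore equals $\mathbb E(|p_+|-|\beta|)_+-\mathbb E(|p_-|-|\beta|)_+$. Since $|p_\pm|\le r_{jk}$, its absolute value is at most $r_{jk}-\mathbb E\min(r_{jk},|\beta|)$. Now (8) follows from $\Pr(|\beta|\ge\sigma_{jk}/2)\ge1/2$. Multiplying by $u_j$ and summing over $k$ gives (9). ∎

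Four neurons almost attain this bound. Given $0\le G_0\le R$, let $u^2=G_0/(4m)$. Give two neurons the means $\mu_a=u\sqrt m$ and $\mu_w=\pm u\sum_kx_k^+$. Give two others $\mu_a=-u\sqrt m$ and $\mu_w=\pm u\sum_kx_k^-$. Set their bias means to zero and all their standard deviations to $N^{-2}$. At the mean weights, their joint output $f_4$ equals $yG_0/R$. If $R\le NY$, then
$$\|f_4(x)-yG_0/R\|_{L^2}=O(N^{-3/2}),\qquad\text{and they contribute at most }G_0+32m\log N\text{ to }D. \tag{10}$$

Averaging two efficient solutions loses a fixed share of the energy, whichever way their neurons are paired.

**Lemma 2.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Suppose that each of $\vartheta$ and $\vartheta'$ has a set $H$ of at most $n$ neurons such that*
$$\mathcal E\le(1+\delta)R,\qquad\mathcal E-G\le\delta R,\qquad\sum_{j\notin H}\mu_{a,j}^2\le\delta R .$$
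*Then, for all but a fraction $n^2e^{-m/200}$ of the vectors $\tau$, the midpoint $\frac12(\vartheta+\pi\tau\vartheta')$ has energy at most $0.8R$ for every $\pi$.*

*Proof.* Let $\xi_j$ be the unit vector obtained by rescaling each block of $\mu_{w,j}$ to norm $m^{-1/2}$. Zero blocks are given any direction. By (9),
$$\sum_j\big\|\mu_{w,j}-|\mu_{a,j}|\xi_j\big\|^2=\sum_{j,k}(r_{jk}-u_j)^2\le2\delta R .$$
Write $\mu_W$ for the matrix with rows $\mu_{w,j}$. Then $\|\mu_a\|\le\|\mu_W\|_F+\sqrt{2\delta R}$ and $\|\mu_a\|+\|\mu_W\|_F\le2\sqrt{\mathcal E}$. For small $\delta$, this gives $\|\mu_a\|\le(1+\sqrt\delta)\sqrt R$.

Let $U$ have rows $|\mu_{a,j}|\xi_j$ for $j\in H$, and zero rows otherwise. Then $\|\mu_W-U\|_F\le3\sqrt{\delta R}$. Define $H'$, $\xi_j'$ and $U'$ in the same way for $\vartheta'$.

For uniform $\tau$, the product $\langle\xi_j,\tau\xi'_{j'}\rangle$ is a sum of $m$ independent symmetric terms of size at most $1/m$. By Hoeffding's inequality, it exceeds $1/10$ with probability at most $e^{-m/200}$. We exclude these events for all $j\in H$ and $j'\in H'$. Then, for every $\pi$,
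$$\big\|\tfrac12(U+\pi\tau U')\big\|_F^2\le\tfrac14\big(\|\mu_a\|^2+\|\mu_a'\|^2+\tfrac15\|\mu_a\|\|\mu_a'\|\big)\le0.55(1+\sqrt\delta)^2R .$$
The energy of the midpoint is therefore at most
$$\tfrac R2\big[(1+\sqrt\delta)^2+(\sqrt{0.55}+4\sqrt\delta)^2\big].$$
This tends to $0.775R$ as $\delta\to0$. ∎

### B. Optimizers are not connected

**Theorem 2** (Barriers persist up to quadratic width). *Let $\ell_i(t)=\frac12(t-y_i)^2$, and fix $0<\eta<1/2$ and $Y\ge1$. There are $m_0(\eta)$ and $N_0(\eta,Y)$ such that the following holds whenever*
$$N\ge N_0,\qquad m_0\le m\le\log^2N,\qquad N^\eta\le K\le\frac{N^2}{16mY^2}.$$
*Let $\vartheta$ and $\vartheta'$ both satisfy $F\le\min F+\Delta$, where $\Delta\le\min\{e^{m/1000}\log N,\ K^{1/2-\eta}\}$. Then both have $\mathcal P\le2$. For all but a fraction $e^{-m/400}$ of the vectors $\tau$,*
$$\mathrm{Bar}(\vartheta,\tau\vartheta')\ge cY^2-3,$$
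*where $c>0$ is an absolute constant.*

The zero predictor has loss $Y^2/2$, so for large $Y$ the barrier is a fixed share of that loss. Taking $\vartheta=\vartheta'$ to be a minimizer gives two global minimizers with this barrier. With $m$ and $Y$ fixed, the task satisfies (i)–(iii). The order $N^2$ is therefore sharp in both theorems.

*Proof.* Asymptotic notation refers to $N\to\infty$, uniformly in $m$ and $K$. The constants $c$ and $C$ are absolute. The upper bound on $K$ says that $R\le N$.

*Step 1: The cost of a neuron.* The neurons are independent, so
$$F=\frac N2\operatorname{avg}(y-\bar f)^2+\sum_j\mathcal C(\vartheta_j)+\Big(\frac{\mu_0^2}{2}+\kappa(s_0)+\frac N2s_0^2\Big),$$
where $(\mu_0,s_0)$ are the parameters of $a_0$ and
$$\mathcal C(\vartheta_j)=D(\vartheta_j)+\frac{N}{2K}\operatorname{avg}\operatorname{Var}\big(a_j\phi(z_j)\big).$$
The bracket in $F$ has minimum $\mathcal C_1=\frac12\log(1+N)$. Let $\mathcal C_0\ge0$ be the minimum of $\mathcal C$ over neurons with $\mu_a=0$ and $\mu_w=0$. Leaving the input weights and the bias at the prior gives $\mathbb E\phi(z)^2=1$. Optimizing the output variance then shows that $\mathcal C_0\le\frac12\log(1+N/K)$.

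Let $\vartheta_j^\circ$ be obtained from $\vartheta_j$ by setting $\mu_{a,j}$ and $\mu_{w,j}$ to zero, replacing $\mu_{b,j}$ by $\min(\mu_{b,j},0)$, and replacing each standard deviation $s$ by $\min(s,1)$. This does not increase the variance term. Indeed, $\operatorname{Var}(a\phi(z))\ge s_a^2\,\mathbb E\phi(z)^2$, with equality when $\mu_a=0$. Moreover, $\phi^2$ is convex and nondecreasing, and the inputs come in pairs $\pm x$.

Define the *excess* $\omega_j=\mathcal C(\vartheta_j)-\mathcal C_0-g_j$. Since $\kappa(s)\ge\frac12(s-1)^2$, we have shown that
$$\omega_j\ge(e_j-g_j)+\big(\mathcal C(\vartheta_j^\circ)-\mathcal C_0\big)+\tfrac12(\mu_{b,j})_+^2+\tfrac12\sum_{s\text{ in }\vartheta_j}(s-1)_+^2 . \tag{11}$$
All four terms are nonnegative.

*Step 2: The total excess is small.* Let $Q(G)=\frac12NY^2(1-G/R)^2+G$. Its minimizer $G_0=R-R^2/(NY^2)$ lies in $[0,R]$. The identity in (7) and the Cauchy–Schwarz inequality give
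$$F\ge Q(G)+K\mathcal C_0+\mathcal C_1+\sum_j\omega_j .$$
For an upper bound, take the four neurons of (10), together with $K-4$ neurons of cost $\mathcal C_0$ and an output bias of cost $\mathcal C_1$. This gives
$$\min F\le Q(G_0)+K\mathcal C_0+\mathcal C_1+33m\log N .$$
Hence both $\vartheta$ and $\vartheta'$ satisfy
$$\sum_j\omega_j+\frac{NY^2}{2R^2}(G-G_0)^2\le\Omega:=33m\log N+\Delta\le2K^{1/2-\eta}. \tag{12}$$
Since $\Omega=o(R)$ and $R\le N$, it follows that $G\le(1+o(1))R$ and $\mathcal E-G\le\Omega=o(R)$. Furthermore, $Q(G_0)\le Q(R)=R$ and $K\mathcal C_0\le N/2$. Thus $\Lambda\le F\le2N$, and Jensen's inequality gives $\mathcal P\le2$.

*Step 3: Few neurons carry the signal.* Let $H=\{j:\omega_j>\log N\}$. By (12), $|H|\le33m+e^{m/1000}$.

Consider $j\notin H$. By (11), $D(\vartheta_j^\circ)\le\mathcal C_0+\omega_j\le2\log N$. One of its $2m$ input weights therefore has $\kappa(\min(s,1))\le(\log N)/m$, and hence $s\ge e^{-1/2}N^{-1/m}$. In the block $k$ of that weight,
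$$\sigma_{jk}\ge s/\sqrt2\ge\sigma_*:=N^{-1/m}/3 .$$
The $k$th term of (9) is at least $\frac18u_j\min(u_j,\sigma_*)$, as one sees by treating $r_{jk}\le u_j/2$ and $r_{jk}>u_j/2$ separately. This term is also at most $\omega_j$. Hence $u_j^2\le8\omega_j+64\omega_j^2/\sigma_*^2$, and
$$\sum_{j\notin H}\mu_{a,j}^2\le CmN^{2/m}\,\Omega\log N .$$
For $m_0\ge4/\eta^2$, we have $N^{2/m}\le K^{\eta/2}$, so this sum is $o(R)$.

Lemma 2 now applies with $n=33m+e^{m/1000}$. For large $m_0$, the exceptional fraction is at most $e^{-m/400}$. Fix a nonexceptional $\tau$ and any $\pi$. From here on, all parameters are those of the midpoint, which has $\mathcal E\le0.8R$.

*Step 4: The midpoint misses many labels.* By (8), the average of $\chi\bar f$ over block $k$ is at most
$$T_k=\frac1{4\sqrt K}\sum_j|\mu_{a,j}|r_{jk}.$$
These numbers are nonnegative, and their mean is at most $Y\mathcal E/R\le0.8Y$. By Markov's inequality, at least $1/9$ of the blocks have $T_k\le0.9Y$. Each such block contains an input with $|y-\bar f|\ge Y/10$. These inputs make up at least $1/36$ of the data.

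*Step 5: Predictive spread does not compensate.* Let $\tilde\omega_j$ be the sum of the excesses of the two neurons that were averaged to form neuron $j$. Then $\sum_j\tilde\omega_j\le2\Omega$. By (11), neuron $j$ has $\mu_{b,j}\le\sqrt{2\tilde\omega_j}$, and all its standard deviations are at most $1+\sqrt{2\tilde\omega_j}$. Its centered contribution to $f(x)$ is
$$Z_j=K^{-1/2}\big[\mu_{a,j}\big(\phi(z_j)-\mathbb E\phi(z_j)\big)+(a_j-\mu_{a,j})\phi(z_j)\big].$$
For $x$ in block $k$, the subgaussian norm of $\phi(z_j)-\mathbb E\phi(z_j)$ is at most $C\sigma_{jk}$. That of $\phi(z_j)$ is at most $C(\|\mu_{w,j}\|+(\mu_{b,j})_++\sigma_{jk})$. Fact B therefore applies with
$$\nu_j^2=\frac CK(1+\tilde\omega_j)(1+\tilde\omega_j+e_j).$$
Since $\Omega R/K=o(1)$, we have $\sum_j\nu_j^2\le C$ and $\max_j\nu_j=o(1)$. Also $s_0\le2$, because $Ns_0^2/2\le\Lambda\le2N$ at both endpoints. It follows that
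$$\Pr\big(|f(x)-\bar f(x)|\ge Y/20\big)\le4e^{-cY^2}.$$
At the inputs found in Step 4, we thus have $\mathbb Ee^{-(y-f)^2/2}\le5e^{-cY^2}$, after decreasing $c$. At all other inputs, this expectation is at most $1$. The midpoint therefore has $\mathcal P\ge(cY^2-\log5)/36$, while both endpoints have $\mathcal P\le2$. ∎

*Remark 3.* The theorem applies directly to independent training runs. Suppose that the law of the output of a training procedure is invariant under every $\tau$. This holds for gradient descent, SGD and Adam when the initial means are independent and symmetric, since these methods commute in law with sign changes of coordinates. For two independent runs, $(\vartheta,\vartheta')$ then has the same law as $(\vartheta,\tau\vartheta')$ with $\tau$ uniform. The probability that both runs reach the tolerance $\Delta$ and have a barrier below $cY^2-3$ is therefore at most $e^{-m/400}$.

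*Remark 4.* Step 3 explains why the matching argument of [4] does not carry over. At a minimizer, all but $o(R)$ of the energy sits in at most $33m$ neurons, throughout the range of widths. Added neurons do not supply new partners.

### C. Dropping the optimality assumption

One may object that training need not come close to the minimum. With a robust likelihood, two weaker requirements suffice. Call $\vartheta$ *successful* if $F(\vartheta)\le F(\vartheta^0)$ and $\operatorname{err}(\vartheta)\le\delta Y/2$, where $\delta$ is the small constant of Lemma 2.

**Theorem 3** (Successful solutions are typically separated). *Let $\ell_i(t)=\log\cosh(t-y_i)$. Let $Y$ exceed a sufficiently large absolute constant, and let $N\ge N_0(Y)$. Suppose that*
$$800\log K\le m\le N/\log N,\qquad(1-\delta/4)N\le4\sqrt{mK}\le(1-\delta/8)N .$$
*Then every minimizer of $F$ is successful. For any successful $\vartheta$ and $\vartheta'$, and all but a fraction $e^{-m/400}$ of the vectors $\tau$,*
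$$\operatorname{err}\big(\tfrac12(\vartheta+\pi\tau\vartheta')\big)\ge Y/5\quad\text{for every }\pi .$$

*Proof.* We use $|t|-1\le\log\cosh t\le|t|$. Under the prior, $\mathbb Ef(x)^2=2$. For large $Y$, a successful $\vartheta$ therefore satisfies
$$\mathcal E\le F(\vartheta^0)\le N(Y+2)\le(1+\delta/2)R .$$
By (7), it also satisfies $G\ge(1-\delta/2)R$. Lemma 2 applies with $H$ the set of all neurons, and $K^2e^{-m/200}\le e^{-m/400}$. For nonexceptional $\tau$, each midpoint has $G\le\mathcal E\le0.8R$, so (7) gives $\operatorname{err}\ge Y/5$.

For the first claim, use (10) with $G_0=R$, and leave all other parameters at the prior. This gives
$$\min F\le R+32m\log N+3N\le R+35N .$$
Conversely, Jensen's inequality, (7) and (9) show that every $\vartheta$ satisfies
$$F\ge N(\operatorname{err}-1)+R(1-\operatorname{err}/Y)\ge R-N+\tfrac\delta8N\operatorname{err}.$$
A minimizer thus has $\operatorname{err}\le288/\delta$, which is at most $\delta Y/2$ for large $Y$. ∎

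As $m$ varies, these widths range from order $N\log N$ to order $N^2/\log N$. The argument of Remark 3 again turns the statement into one about independent runs.

## V. Conclusion

We studied whether mean-field variational posteriors are linearly connected up to permutation. For the optimizers of the variational objective, the width needed to guarantee this is of order $N^2$. Beyond it, the prior term outweighs the curvature of the likelihood term, and training ends at a single symmetric point. Below it, a network can fit the data with a few neurons, and different solutions can choose neurons that no permutation brings together.

Our counterexamples have one hidden layer, their constants are not optimized, and we have not shown that a particular optimizer meets the conditions of Theorem 2 or 3. It remains to describe runs that stop at poorer local minima, and to find conditions on the data under which informative solutions are connected.
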